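# Bootstrap depth regions are valid without asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For inference with the least sum of squares of trimmed (LST) residuals estimator, Zuo (2022) proposed to bootstrap the estimator, discard the least deep replicates and report the convex hull of the rest. The proposal was meant for cases where asymptotic normality is unavailable, and its coverage was not studied. We show that discarding a fixed fraction of the replicates of a nonregular estimator can give coverage arbitrarily close to zero, whereas trimming at a fixed depth level is valid. If the error of a $d$-dimensional estimator is asymptotically an odd function of a Gaussian process, then minus twice the logarithm of the exponential depth of the true parameter is asymptotically dominated by $\chi^2_d$. The bound is attained by regular estimators. It yields joint confidence regions and tests for cube root estimators from the ordinary bootstrap, although that bootstrap is inconsistent. Under symmetric errors we also obtain finite sample depth regions for every equivariant regression estimator, including the LST.

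**Key words and phrases:** data depth, bootstrap, robust regression, cube root asymptotics, waist inequality.

**Running title:** Validity of bootstrap depth regions

## 1 Introduction

Consider the linear model
$$y_i=w_i'\beta_0+e_i,\qquad w_i=(1,x_i')'\in\mathbb R^p,\quad i=1,\dots,n, \tag{1}$$
with residuals $r_i=y_i-w_i'\beta$. For a constant $\alpha\ge1$, the LST estimator (Zuo and Zuo (2023)) minimizes
$$Q(\beta)=\sum_{i=1}^n r_i^2\,\mathbf 1\big(|r_i-\mathrm{Med}_j\,r_j|\le\alpha\,\mathrm{MAD}_j\,r_j\big).$$
One wants confidence regions and tests for $\theta_0=C\beta_0$, where $C$ is a $d\times p$ matrix of rank $d$.

Zuo (2022, Section 4) gave two regions of nominal level $1-\gamma$. The first needs asymptotic normality and a known error variance. The second is intended to work without normality. It computes many bootstrap replicates, removes the fraction $\gamma$ of smallest depth, and takes the convex hull of the others. No coverage result was given for it, and variance estimation and hypothesis testing were left open.

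The second proposal raises a question that goes well beyond the LST. For $\alpha>1$ the criterion $Q$ jumps when a residual crosses the trimming boundary, so a linear expansion cannot be taken for granted. Criteria with jumps typically give the rate $n^{1/3}$ and a nonnormal limit (Kim and Pollard (1990)), and the bootstrap is then inconsistent (Abrevaya and Huang (2005)). Can the depth of the true parameter among the replicates be controlled even then?

The theory of bootstrap depth regions (Yeh and Singh (1997), Liu and Singh (1997)) rests on bootstrap consistency. For cube root estimators, consistency can be restored by subsampling (Delgado, Rodríguez-Poo and Wolf (2001)) or by reshaping the criterion (Cattaneo, Jansson and Nagasawa (2020)). Both need a tuning sequence. The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024), which is related to the typical values of Hartigan (1969), avoids tuning by using disjoint batches; see also Jain and Kuchibhotla (2023). Its convex hull version needs a number of batches proportional to $d$, and it does not reduce to the Wald ellipsoid for regular estimators. For empirical likelihood, chi-square calibration can fail at nonsmooth functionals (Namkoong (2026)). In one dimension, Chakraborty and Ghosal (2021) found numerically that credible intervals overcover in a cube root problem.

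We answer the question with two depths. For a distribution $\mu$ on $\mathbb R^d$ put
$$HD(\theta,\mu)=\inf_{u\ne0}\mu\{t:u'(t-\theta)\ge0\},\qquad ED(\theta,\mu)=\inf_{u\in\mathbb R^d}\int e^{u'(t-\theta)}\mu(dt).$$
The first is the halfspace depth. We call the second the *exponential depth*. Its negative logarithm is the Cramér transform, which also underlies the saddlepoint tests of Robinson, Ronchetti and Young (2003) for smooth M-estimators.

Let $\hat P_n$ be the empirical distribution of $B$ bootstrap replicates. Let $\Phi$ be the standard normal distribution function, define $r_\gamma$ by $P(\chi_d>r_\gamma)=\gamma$, and put $z_d=\Phi^{-1}(d/(d+1))$. Our regions are
$$C_n^E=\{\theta:ED(\theta,\hat P_n)\ge e^{-r_\gamma^2/2}\},\qquad C_n^H=\{\theta:HD(\theta,\hat P_n)\ge\Phi(-r_\gamma-z_d)\}. \tag{2}$$
They use no variance estimate, rate of convergence or bandwidth.

**Example 1.1** If $\mu=N(a,\Sigma)$, then $-2\log ED(\theta,\mu)=(\theta-a)'\Sigma^{-1}(\theta-a)$. So $C_n^E$ is the Wald ellipsoid when the bootstrap distribution is normal. For $d=2$ and $\gamma=0.05$, it is the set of points of exponential depth at least $0.05$. We shall see that the same rule has asymptotic coverage at least $95\%$ for cube root estimators, whose bootstrap distribution is neither normal nor consistent. ■

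Section 2 introduces the limit model and the geometric tools, which come from Gromov's (2003) waist theorem. Section 3 proves the main inequality (Theorem 3.1), derives the coverage of (2), and shows that trimming a fixed fraction can fail. Section 4 gives finite sample procedures that apply to the LST without any limit theory. Section 5 records what remains open.

## 2 The depth regions and their preliminary properties

### 2.1 The limit model

Both depths are affine invariant. Both regions in (2) are convex and lie in the convex hull of the replicates. The region $C_n^E$ contains the mean of the replicates, by Jensen's inequality.

Let $\xi,\eta,\xi^*,\eta^*$ be independent infinite sequences of independent $N(0,1)$ variables. The pair $(\xi,\eta)$ represents the data, and $(\xi^*,\eta^*)$ the resampling noise. Let $\psi$ be a measurable map into $\mathbb R^d$ with
$$\psi(-x,y)=-\psi(x,y). \tag{3}$$
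No continuity or integrability is assumed. Put
$$X^*=\psi(\xi+\xi^*,\eta+\eta^*),\qquad P^*=\text{the law of }X^*\text{ given }(\xi,\eta). \tag{4}$$

Let $T^*_{n,1},T^*_{n,2},\dots$ be replicates of an estimator of $\theta_0$, independent and identically distributed given the data.

**Condition (G).** There are nonsingular matrices $A_n$ and a map $\psi$ satisfying (3) such that, for every fixed $B$,
$$\big(A_n(T^*_{n,b}-\theta_0)\big)_{b\le B}\xrightarrow{d}\big(\psi(\xi+\xi^*_b,\eta+\eta^*_b)\big)_{b\le B},$$
where the $(\xi_b^*,\eta_b^*)$ are independent copies of $(\xi^*,\eta^*)$. Moreover, there is no $v\ne0$ with $v'X^*=0$ almost surely.

An estimator that is asymptotically linear, together with its replicates, satisfies (G) with a linear $\psi$ if its asymptotic covariance is nonsingular. Nonlinear examples follow in Section 3.3.

**Lemma 2.1** Let $\mu_n\to\mu$ weakly.

(i) If $\mu\{v't>0\}>0$ for all $v\ne0$, then $\liminf ED(0,\mu_n)\ge ED(0,\mu)$.

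(ii) If $\mu$ gives no mass to hyperplanes through $0$, then $\liminf HD(0,\mu_n)\ge HD(0,\mu)$.

**Proof:** Take $X_n\sim\mu_n$ and $X\sim\mu$ with $X_n\to X$ almost surely. For (i), let $u_n$ attain the infimum within $1/n$, so that $Ee^{u_n'X_n}\le2$. If $|u_n|\to\infty$ and $u_n/|u_n|\to v$ along a subsequence, then $e^{u_n'X_n}\to\infty$ on $\{v'X>0\}$, contradicting Fatou's lemma. So $u_n$ is bounded, and Fatou's lemma along convergent subsequences gives (i). For (ii), take unit vectors $u_n\to v$ and use $\liminf\mathbf 1(u_n'X_n\ge0)\ge\mathbf 1(v'X>0)$. ■

### 2.2 Flat partitions and the waist inequality

The lemmas of this subsection are versions for odd maps of results of Gromov (2003); see also Memarian (2011) and Akopyan and Karasev (2020). The method is theirs. We give proofs in order to have exactly the statements needed later.

Fix $N>d$ and $R,\delta>0$, and let $B_R$ be the centered closed ball of radius $R$ in $\mathbb R^N$. A convex body $K\subset B_R$ (compact, with nonempty interior) is *flat* if it lies within distance $\delta$ of a $d$-dimensional affine subspace. Write $\nu_K$ for the standard Gaussian distribution conditioned on $K$.

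**Lemma 2.2** Let $\mathcal F$ map flat bodies to $\mathbb R^d$, continuously in the Hausdorff metric, with $\mathcal F(-K)=-\mathcal F(K)$. Then $B_R$ is a finite union of flat bodies with disjoint interiors, each satisfying $\mathcal F(K)=0$.

**Proof:** We may assume $\delta\le R$.

*Step 1: repeated bisection produces flat bodies.* Put $\epsilon=\delta/N$. By compactness, there is a finite list of $(d+1)$-dimensional linear subspaces with the following property. The orthogonal projection of any $(d+1)$-dimensional disc of radius $\epsilon$ onto some member of the list contains a concentric disc of radius $\epsilon/2$. Choose $M$ with
$$2^{-M}<e^{-R^2/2}(\epsilon/4R)^N.$$
Let $L_1,\dots,L_h$ be the list with each member repeated $M$ times in succession.

Start from any convex body in $B_R$. At stage $j$, bisect its Gaussian measure by a hyperplane with normal in $L_j$, and keep either half. We claim that the final body is flat.

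If it is not, John's ellipsoid theorem shows that it contains a $(d+1)$-dimensional disc of radius $\epsilon$, with center $x$ say. Let $L$ be the subspace suited to this disc. Let $K'$ and $K''$ be the bodies before and after the $M$ cuts belonging to $L$. These cuts restrict only the projection onto $L$, so $K''$ contains every point of $K'$ within distance $\epsilon/2$ of $x$. In particular, it contains $x+(\epsilon/4R)(K'-x)$. The Gaussian density varies on $B_R$ by a factor of at most $e^{R^2/2}$. Hence $2^{-M}\ge e^{-R^2/2}(\epsilon/4R)^N$, a contradiction.

*Step 2: choice of the cuts.* Index the nodes of a binary tree of height $h$ by words $\omega$ in the letters $\pm1$. Attach a unit vector $v_\omega\in L_{|\omega|+1}$ to each internal node, and take one further unit vector $v_*\in L_1$. These choices form a product $\mathcal X$ of $2^h$ spheres of dimension $d$.

Put $K_\emptyset=B_R\cap\{v_*'x\ge0\}$. Recursively, bisect $K_\omega$ by the unique bisecting hyperplane normal to $v_\omega$, and let $K_{\omega,\pm1}$ be the half on the side of $\pm v_\omega$. The leaves are flat and depend continuously on $v\in\mathcal X$. Define
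$$\Theta(v)=\big(\mathcal F(K_\omega)\big)_{|\omega|=h}\in(\mathbb R^d)^{2^h}.$$

Negating $v_\omega$ and exchanging the two subtrees below $\omega$ permutes the components of $\Theta$. Negating all the vectors negates $\Theta$. These operations generate the product $\Gamma$ of $\{\pm1\}$ with the automorphism group of the tree, a group of order $2^{2^h}$. It acts freely on $\mathcal X$. Indeed, a nontrivial element either negates $v_*$, or negates $v_\omega$ at a highest node whose subtrees it exchanges. Thus $\Theta$ defines a section of a vector bundle over the closed manifold $\mathcal X/\Gamma$, with rank equal to the dimension of the base.

Fix linear surjections $\pi_j:L_j\to\mathbb R^d$. The map
$$\Theta_0(v)_\omega=\pi_1v_*+\sum_{j=1}^h\omega_j\,\pi_jv_{\omega_1\cdots\omega_{j-1}}$$
has the same symmetries as $\Theta$. It is an invertible linear transformation (a Haar expansion) of the projected vectors. It therefore vanishes exactly when every vector lies in the kernel of its projection. These $2^{2^h}$ zeros are transversal and form one orbit of $\Gamma$.

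The bundle thus has a section with exactly one transversal zero. Its top Stiefel–Whitney class is nonzero, so every continuous section has a zero. At a zero of $\Theta$, the leaves and their negatives give the required partition. ■

**Lemma 2.3** If $K$ is flat and $X\sim\nu_K$, there is a point $c$ such that $|X-c|^2$ is stochastically at most $\chi_d^2+\delta^2$.

**Proof:** Project $X$ onto the affine subspace in the definition of flatness. By Prékopa's theorem, the projection has an upper semicontinuous density $f$ for which $f(t)e^{|t|^2/2}$ is log-concave. Let $c$ maximize $f$.

For a unit direction $v$, the function $\rho\mapsto\log f(c+\rho v)+\rho^2/2$ is concave and at most $\log f(c)+\rho^2/2$. It is therefore nonincreasing for $\rho\ge0$. So the distance from the projection to $c$ has density equal to $\rho^{d-1}e^{-\rho^2/2}$ times a nonincreasing function, and is stochastically at most $\chi_d$. The orthogonal component has length at most $\delta$. ■

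**Lemma 2.4** Let $F:\mathbb R^N\to\mathbb R^d$ be continuous and odd, where now $N\ge1$ is arbitrary. If $g\sim N(0,I_N)$, then $\mathrm{dist}(g,F^{-1}(0))$ is stochastically at most $\chi_d$.

**Proof:** If $N\le d$, use $F(0)=0$. Otherwise fix $r>0$ and $0<b<P(\chi_d\le r)$. For flat $K$ put $q_K(c)=\nu_K\{x:|x-c|\le r+\delta\}$. This function is log-concave in $c$ and jointly continuous in $(K,c)$. By Lemma 2.3 it exceeds $b$ somewhere.

Let $c(K)$ be the barycenter of the weight $(q_K-b)_+$. Then $c(K)$ is continuous and odd in $K$, and it lies in the convex set $\{q_K>b\}$. Apply Lemma 2.2 to $\mathcal F(K)=F(c(K))$ and sum over the pieces:
$$P\{\mathrm{dist}(g,F^{-1}(0))\le r+\delta\}\ge b\,P(|g|\le R).$$
Let $R\to\infty$, $\delta\to0$ and $b\uparrow P(\chi_d\le r)$. ■

## 3 Asymptotic validity of the depth regions

### 3.1 The depth of the true parameter

The main result says that, for exponential depth, linear maps are least favorable among all maps satisfying (3).

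**Theorem 3.1** In the model (3)–(4), for every $d\ge1$ and $r>0$,

(i) $P\{-2\log ED(0,P^*)>r^2\}\le P(\chi_d>r)$;

(ii) $P\{HD(0,P^*)<\Phi(-r-z_d)\}\le P(\chi_d>r)$.

Equality holds in (i) when $\psi(x,y)=\Sigma^{1/2}(x_1,\dots,x_d)'$ with $\Sigma$ nonsingular.

**Proof:** Suppose first that $\psi$ is bounded and depends on only the first $N$ coordinates of $x$. Condition on $\eta$. For $g\in\mathbb R^N$, let $P_g$ be the law of $\psi(g+\xi^*,\eta+\eta^*)$. The map $g\mapsto P_g$ is continuous in total variation, and $P_{-g}$ is the reflection of $P_g$.

(i) The mean $F(g)=\int t\,P_g(dt)$ is continuous and odd. Suppose $F(g_0)=0$, and write $a=g-g_0$. A Gaussian change of measure and Jensen's inequality give, for every $u$,
$$\int e^{u't}P_g(dt)=E\exp\big\{u'\psi(g_0+\xi^*,\eta+\eta^*)+a'\xi^*-|a|^2/2\big\}\ge e^{-|a|^2/2}.$$
Hence
$$-2\log ED(0,P_g)\le\mathrm{dist}(g,F^{-1}(0))^2,$$
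and Lemma 2.4 proves (i).

(ii) Use instead the continuous odd map
$$F(g)=\int_{|u|=1}u\,\Big(P_g\{u't>0\}-\frac d{d+1}\Big)_+du.$$
We claim that $F(g_0)=0$ implies $HD(0,P_{g_0})\ge1/(d+1)$.

Otherwise the set $U$ of unit vectors with $P_{g_0}\{u't>0\}>d/(d+1)$ is nonempty. It is open by Fatou's lemma, so $F(g_0)=0$ makes the origin the barycenter of a distribution on $U$. By Carathéodory's theorem, the origin is then a convex combination of at most $d+1$ points $u_j\in U$. The halfspaces $\{u_j't>0\}$ consequently have empty intersection. This is impossible, since their complements have total mass less than one.

By the Neyman–Pearson lemma for a Gaussian shift, every Borel set $A$ satisfies
$$P_g(A)\ge\Phi\big(\Phi^{-1}(P_{g_0}(A))-|g-g_0|\big).$$
Since $1/(d+1)=\Phi(-z_d)$, we obtain
$$HD(0,P_g)\ge\Phi\big(-z_d-\mathrm{dist}(g,F^{-1}(0))\big),$$
and Lemma 2.4 proves (ii).

We remove the restrictions on $\psi$ in two stages.

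For bounded $\psi$, let $\psi_N$ be its integral over $x_{N+1},x_{N+2},\dots$ with respect to independent $N(0,2)$ laws. It satisfies (3), and the corresponding $X_N^*$ converges almost surely to $X^*$ by martingale convergence. For general $\psi$, use $\psi_N=\psi\mathbf 1(|\psi|\le N)$.

In both stages, almost surely, $P_N^*\to P^*$ weakly. By dominated convergence, also $\int e^{u't}dP_N^*\to\int e^{u't}dP^*$ for every $u$ at which the limit is finite. Both depths are infima, and the halfspaces are closed. Therefore
$$\limsup ED(0,P_N^*)\le ED(0,P^*),\qquad\limsup HD(0,P_N^*)\le HD(0,P^*).$$
Fatou's lemma carries (i) and (ii) to the limit.

For the linear map, $P^*$ is normal and $-2\log ED(0,P^*)=\xi_1^2+\dots+\xi_d^2$. ■

**Remark 3.1** In the linear case $HD(0,P^*)$ has the law of $\Phi(-\chi_d)$. So (ii) loses at most the term $z_d\le\sqrt{2\log(d+1)}$, and $z_d/r_\gamma\to0$ as $d\to\infty$. For $d=1$ we have $z_1=0$, and Lemma 2.4 reduces to Gaussian isoperimetry. The difficulty for $d\ge2$ is that the direction attaining the depth is selected by the data from a continuum.

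### 3.2 Asymptotic coverage

**Theorem 3.2** Assume (G).

(i) If $B=B_n\to\infty$, then $\liminf_nP(\theta_0\in C_n^E)\ge1-\gamma$.

(ii) The same holds for $C_n^H$ if, almost surely, $P^*$ gives no mass to hyperplanes through $0$.

(iii) Suppose $\psi(x,y)=\Sigma^{1/2}(x_1,\dots,x_d)'$, and fix $h\in\mathbb R^d$. As $n\to\infty$ and then $B\to\infty$, the statistic $-2\log ED(\theta_0+A_n^{-1}h,\hat P_n)$ converges in distribution to a $\chi_d^2$ variable with noncentrality $h'\Sigma^{-1}h$. Thus the region has exact limiting coverage, and its test has the local power of the Wald test.

**Proof:** Let $\mu_n$ be the empirical distribution of the $A_n(T^*_{n,b}-\theta_0)$, $b\le B_n$. For bounded continuous $f_1,\dots,f_j$, exchangeability and (G) give
$$E\prod_{l=1}^j\mu_nf_l=E\prod_{l=1}^jf_l\big(A_n(T^*_{n,l}-\theta_0)\big)+O(B_n^{-1})\longrightarrow E\prod_{l=1}^jP^*f_l.$$
Hence $\mu_n$ converges in distribution to $P^*$ as a random probability measure. By Skorokhod's representation we may suppose that the convergence is almost sure.

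Let $O$ be an open ball with $P(X^*\in O)>0$. The event $\{P^*(O)>0\}$ is unaffected by changing finitely many coordinates of $(\xi,\eta)$, since finite dimensional Gaussian shifts preserve null sets. By Kolmogorov's zero-one law it has probability one.

Taking a countable base of balls, we see that the support of $P^*$ almost surely contains that of $X^*$. The latter is symmetric by (3) and spans $\mathbb R^d$ by (G). So $P^*$ meets the hypothesis of Lemma 2.1(i). By affine invariance,
$$\liminf_nP(\theta_0\in C_n^E)\ge P\{ED(0,P^*)>e^{-r_\gamma^2/2}\}\ge1-\gamma,$$
where the last step is Theorem 3.1(i) with $r\uparrow r_\gamma$. Part (ii) follows in the same way from Lemma 2.1(ii) and Theorem 3.1(ii).

For (iii), regard the exponential depth of $h$ as a function of $B$ points. It is upper semicontinuous. It is continuous when $h$ is outside their convex hull, where it is zero, and when $h$ is interior to the hull, by Lemma 2.1(i). The remaining case has probability zero in the Gaussian limit, so the continuous mapping theorem applies as $n\to\infty$.

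As $B\to\infty$, the depth converges to $ED(h,P^*)$. The strong law at each fixed $u$ gives the upper bound, and Lemma 2.1(i) gives the lower bound. Example 1.1 identifies the limit. ■

**Remark 3.2** Part (i) holds for every sequence $B_n\to\infty$. Hence, given $\epsilon>0$, every sufficiently large fixed $B$ gives limiting coverage at least $1-\gamma-\epsilon$. For fixed $B$, the set $A_n(C_n^E-\theta_0)$ is bounded in probability, because $C_n^E$ lies in the convex hull of the replicates. The region therefore shrinks at the rate of the estimator, although that rate is never specified.

### 3.3 Cube root estimators

Let $Z_1,Z_2,\dots$ be independent and identically distributed, and consider maximizing $\sum_if_\beta(Z_i)$ over a subset of $\mathbb R^p$. Put $M(\beta)=Ef_\beta(Z_1)$. With the usual measurability conventions, assume the following.

**(K1)** The class $\{f_\beta\}$ is uniformly bounded and VC-subgraph. The function $M$ has a well separated maximum at an interior point $\beta_0$, where it has a negative definite Hessian $-V$.

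**(K2)** $E\sup_{|\beta-\beta_0|\le R}(f_\beta-f_{\beta_0})^2=O(R)$ as $R\to0$, and $E|f_\beta-f_{\tilde\beta}|=O(|\beta-\tilde\beta|)$ near $\beta_0$.

**(K3)** $\delta^{-1}E(f_{\beta_0+\delta s}-f_{\beta_0+\delta t})^2\to L(s-t)$ as $\delta\downarrow0$, where $L(s)>0$ for $s\ne0$.

These are the customary conditions for estimators such as the maximum score estimator.

A replicate $\beta^*$ maximizes $\sum_iW_if_\beta(Z_i)$ within $o_P(n^{1/3})$, for weights $W_i$ independent of the data. We allow the multinomial weights of the ordinary bootstrap. We also allow independent, identically distributed, nonnegative weights with mean and variance one, as in the Bayesian bootstrap and half-sampling.

**Theorem 3.3** Under (K1)–(K3), the replicates $C\beta^*$ satisfy (G) with $A_n=n^{1/3}I_d$. Consequently, if $B_n\to\infty$,
$$\liminf_nP(C\beta_0\in C_n^E)\ge1-\gamma.$$

**Proof:** We use Theorem 1.1 of Kim and Pollard (1990). It concerns a criterion that vanishes at an interior unique population maximizer, where the population Hessian is negative definite. Its remaining hypotheses are these:

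- the local classes of radius $R$ are uniformly manageable for their envelopes $G_R$;
- $EG_R^2=O(R)$, and for every $\epsilon>0$ there is a $K$ with $EG_R^2\mathbf 1(G_R>K)<\epsilon R$ for small $R$;
- the criterion is locally Lipschitz in $L^1$;
- the rescaled covariance converges to a kernel with nondegenerate increments.

Every consistent $o_P(n^{-2/3})$-maximizer of the sample average, centered and multiplied by $n^{1/3}$, then converges in distribution. The limit is the almost surely unique maximizer of the continuous Gaussian process with that kernel and the corresponding quadratic mean.

*Step 1: independent weights.* Apply this theorem to the parameter $(\beta_1,\dots,\beta_B)$ and the criterion
$$\sum_{b=1}^BW^{(b)}(f_{\beta_b}-f_{\beta_0})(Z).$$
Its local envelope is within a factor $B$ of $\sum_bW^{(b)}$ times the original local envelope. Its covering numbers relative to this envelope are uniformly polynomial by (K1), which gives manageability. The envelope and Lipschitz conditions follow from (K2), boundedness and $EW^2<\infty$. Consistency follows from the uniform law of large numbers.

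We have $EW^{(b)}W^{(c)}=1+\mathbf 1(b=c)$. Hence, jointly in $b\le B$,
$$n^{1/3}(\beta_b^*-\beta_0)\xrightarrow{d}\arg\max_s\{G(s)+G_b(s)-s'Vs/2\}. \tag{5}$$
Here $G,G_1,\dots,G_B$ are independent centered Gaussian processes with covariance $\{L(s)+L(t)-L(s-t)\}/2$. They have stationary increments, and $L$ is even and homogeneous of degree one.

*Step 2: multinomial weights.* Draw indices $I_1,I_2,\dots$ uniformly from $\{1,\dots,n\}$. Put
$$S_j(\beta)=\sum_{l\le j}(f_\beta-f_{\beta_0})(Z_{I_l}),\qquad D(\beta)=M(\beta)-M(\beta_0).$$
If $N$ is an independent Poisson variable with mean $n$, then $S_N$ has independent Poisson weights, while $S_n$ has multinomial weights.

The two sums differ by $O_P(n^{1/2})$ draws, among which $O_P(1)$ repeat one another. The maximal inequality for VC classes gives, uniformly in $\beta$,
$$S_N-S_n=(N-n)D+O_P(n^{1/4}),\qquad S_N=nD+O_P(n^{1/2}).$$
Thus $S_n=(2-N/n)S_N+O_P(n^{1/4})$ uniformly. An $o_P(n^{1/3})$-maximizer of $S_n$ is therefore one of $S_N$, and (5) still holds.

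*Step 3: symmetry.* Since $L$ is even, the odd and even parts of $G$ are uncorrelated, hence independent. Expand them in Karhunen–Loève series $\sum_j\xi_ja_j$ and $\sum_j\eta_jb_j$, with $a_j$ odd and $b_j$ even. Define
$$\psi(x,y)=C\arg\max_s\Big\{\sum_jx_ja_j(s)+\sum_jy_jb_j(s)-s'Vs/2\Big\}$$
when both series converge locally uniformly and the maximizer is unique. Put $\psi=0$ otherwise. Replacing $s$ by $-s$ proves (3).

*Step 4: nondegeneracy.* Suppose that the maximizer in (5) almost surely lies in $v^\perp$ for some $v\ne0$. Put $s_0=V^{-1}v$, $\tilde G=G+G_1$ and
$$Y(t)=\sup_{s\perp v}\{\tilde G(s+ts_0)-s'Vs/2\}.$$
Since $s'Vs_0=0$ on $v^\perp$, our supposition gives $Y(t)-Y(0)\le t^2s_0'Vs_0/2$ almost surely, for each real $t$.

The process $Y$ has stationary increments. Summing this inequality over a fine partition, in both directions, gives $Y(t)=Y(0)$ almost surely. But $Y(t)-\tilde G(ts_0)$ has the law of $Y(0)$. So the family $\tilde G(ts_0)$, $t\in\mathbb R$, is tight. This contradicts $\mathrm{Var}\,\tilde G(ts_0)=2|t|L(s_0)\to\infty$. As $C$ has rank $d$, condition (G) follows. ■

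### 3.4 Trimming a fixed fraction

In the linear case, the true parameter and a replicate have the same depth distribution. This is why removing the fraction $\gamma$ works there. In general the true parameter can be much less deep than a typical replicate.

**Theorem 3.4** For all $\gamma,\epsilon\in(0,1)$ there are a dimension $d$ and an estimator satisfying (G) such that, with probability greater than $1-\epsilon$,
$$P^*\{t:HD(t,P^*)\le HD(0,P^*)\}<\gamma. \tag{6}$$
On this event, the convex hull left after removing the least deep fraction $\gamma$ of $P^*$ misses the true parameter.

**Proof:** Observe independent copies of $(U,V,W)\sim N((\theta_0,0,0),I_{2d+1})$, where $W$ is scalar. Take the location equivariant estimator
$$T_n=\bar U+2\{1+\mathbf 1(\sqrt n|\bar W|>c)\}\bar V.$$
The bootstrap central limit theorem gives (G), with
$$P^*=(1-\kappa)N(g+2a,5I_d)+\kappa N(g+4a,17I_d).$$
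Here $g$ and $a$ are independent standard normal vectors, and $\kappa=P(|\eta_1+\eta_1^*|>c\mid\eta_1)>0$. Fix $c$ so that $P(\kappa<\gamma/2)>1-\epsilon/2$, and let $d\to\infty$.

The halfspace $\{a't\le0\}$ shows that $HD(0,P^*)\le\exp\{-(2/5+o_P(1))d\}$. A draw $t$ from the first component has $|t-g-4a|^2=(9+o_P(1))d$. Using only the second component,
$$HD(t,P^*)\ge\kappa\,\Phi\big(-|t-g-4a|/\sqrt{17}\big)=\exp\{-(9/34+o_P(1))d\}.$$
Since $9/34<2/5$, the left side of (6) is at most $\kappa+o_P(1)$.

Under (6), all retained points lie in the convex set $\{t:HD(t,P^*)>HD(0,P^*)\}$, which excludes $0$. ■

## 4 Inference procedures

### 4.1 Large sample tests and intervals

Under (G), and with $B_n\to\infty$, rejecting $H_0:\theta_0=\theta$ when $-2\log ED(\theta,\hat P_n)>r_\gamma^2$ gives a test of asymptotic level at most $\gamma$. Computing the statistic is a convex minimization in $d$ variables.

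Taking $u=\lambda a$ in the definition of $ED$ gives bounds of Scheffé type. With asymptotic probability at least $1-\gamma$, simultaneously for all $a\in\mathbb R^d$,
$$a'\theta_0\le\inf_{\lambda>0}\frac1\lambda\Big\{\log\Big(\frac1B\sum_{b=1}^Be^{\lambda a'T^*_{n,b}}\Big)+\frac{r_\gamma^2}2\Big\}.$$

### 4.2 Finite sample regions for the LST

We return to model (1), and replace (G) by two assumptions.

**(S)** Given the covariates, the errors are independent and symmetric about zero.

**(E)** Replacing each $y_i$ by $y_i+w_i'b$ adds $b$ to the estimator $\hat\beta$, and negating all the $y_i$ negates it. For a randomized estimator this is required in distribution.

The errors may have different distributions and no moments. The LST criterion has both invariances. So (E) holds for its minimizers, and for approximate minimizers, whenever the selection rule respects them.

A resample may have a rank deficient design. If the estimator is then undefined, we count that replicate as lying in every halfspace, and take any convex hull involving it to be $\mathbb R^d$. In the proofs it suffices to replace it by $\theta_0$.

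First choose $k$ disjoint blocks of observations, independently of the errors. For each set $J$ of $m$ blocks, let $T_J$ be the value of $C\hat\beta$ on their union. We also allow a resample of that union, chosen independently of the errors.

**Theorem 4.1** Assume (S) and (E), and let $\mathcal H=\mathrm{conv}\{T_J:|J|=m\}$.

(i) For all $1\le m\le k$,
$$P(\theta_0\notin\mathcal H)\le2^{-(k-1)}\sum_{j=0}^{m+d-2}\binom{k-1}j.$$

(ii) There is an absolute constant $c_0$ such that $P(\theta_0\notin\mathcal H)\le\gamma$ whenever $k\ge c_0\,d\log^2(2d/\gamma)$ and $m\le0.9k$.

**Proof:** Multiply the errors in block $j$ by an independent uniform sign $\sigma_j$. By (S), this preserves the law of the data. Condition on everything except these signs. By (E), $T_J-\theta_0=t_J(\sigma_J)$ for an odd function $t_J$. For a randomized estimator, run independently for different $J$, we couple the outputs at $\sigma_J$ and $-\sigma_J$ so that this holds. We must bound the proportion of sign vectors in the symmetric set
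$$\mathcal B=\{\sigma:0\notin\mathrm{conv}\{t_J(\sigma_J):|J|=m\}\}.$$

(i) Suppose that $\mathcal B$ shatters a set $I$ of $m+d$ coordinates, that is, realizes every sign pattern on $I$. The map
$$F(a)=\sum_{J\subset I,\ |J|=m}\Big(\prod_{j\in J}|a_j|\Big)t_J(\mathrm{sign}\,a_J),\qquad a\in\mathbb R^I,$$
is continuous and odd, terms with a zero coefficient being omitted.

Restrict $F$ to the vectors of values of polynomials of degree at most $d$ at $m+d$ distinct points. This subspace has dimension $d+1$, and each of its nonzero vectors has at least $m$ nonzero entries. By the Borsuk–Ulam theorem, it contains an $a\ne0$ with $F(a)=0$. Any $\sigma$ that agrees with the signs of $a$ on its support then lies outside $\mathcal B$. This contradicts shattering.

By symmetry, if the section $\{\sigma\in\mathcal B:\sigma_k=1\}$ shatters $I'\subset\{1,\dots,k-1\}$, then $\mathcal B$ shatters $I'\cup\{k\}$. So the section has VC dimension at most $m+d-2$. By the lemma of Sauer (1972), it has at most $\sum_{j\le m+d-2}\binom{k-1}j$ elements. The set $\mathcal B$ has twice as many.

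(ii) Write $\sigma=\mathrm{sign}\,g$ with $g\sim N(0,I_k)$. Put $\delta=1$ and $\ell=\log(10k/\gamma)$, and choose $R$ with $P(|g|>R)\le\gamma/3$.

For a flat body $K$, let $a_j$ and $s_j$ be the mean and standard deviation of $g_j$ under $\nu_K$, and put $\omega_j=(|a_j|-\ell s_j)_+$. Lemma 2.3 gives $\sum_js_j^2\le d+1\le2d$. Apply Lemma 2.2 to the continuous odd map
$$\mathcal F(K)=\sum_{|J|=m}\Big(\prod_{j\in J}\omega_j\Big)t_J(\mathrm{sign}\,a_J),$$
and let $K$ be the piece containing $g$.

A log-concave variable deviates from its mean by more than $\ell$ standard deviations with probability at most $e^{1-\ell}$ (Lovász and Vempala (2007), Section 5). So, outside an event of probability $ke^{1-\ell}<\gamma/3$, we have $|g_j-a_j|\le\ell s_j$ for all $j$. Then $\omega_j>0$ implies $\sigma_j=\mathrm{sign}\,a_j$, and $\omega_j=0$ implies $|g_j|\le2\ell s_j$. Hence
$$\#\{j:\omega_j=0\}\le\#\{j:|g_j|\le1/40\}+12800\,d\ell^2.$$

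If $c_0$ is large, the second term is at most $k/20$. Since $P(|g_j|\le1/40)<0.02$, Hoeffding's inequality bounds the first term by $k/20$, outside an event of probability $e^{-0.0018k}\le\gamma/3$. On the remaining event at least $m$ of the $\omega_j$ are positive. The equation $\mathcal F(K)=0$ then expresses $0$ as a convex combination of the $t_J(\sigma_J)$. ■

**Remark 4.1** For $m=1$, part (i) is the formula of Wendel (1962), which is exact for independent symmetric points in general position. Theorem 4.1 extends the bound to overlapping samples. With $d=2$, $k=12$ and $m=2$, the convex hull of 66 LST fits has coverage at least $1-67/2048>0.967$. The Borsuk–Ulam theorem has been used in a similar spirit for sign-rank bounds by Hatami, Hosseini and Meng (2023).

We now pass from blocks to depth. Let $P_n^*$ be the exact conditional distribution of a replicate of $C\hat\beta$, given the data.

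**Theorem 4.2** Assume (S) and (E).

(i) Put $m=\lceil2d+2\log(2/\gamma)\rceil$. For random subsamples of a fixed size $s\le n/4-m$,
$$P\{HD(\theta_0,P_n^*)\ge10^{-m}\}\ge1-\gamma.$$

(ii) There is an absolute constant $c_1$ with the following property. If $\lambda=c_1d\log^2(2d/\gamma)$ and $n\ge\lambda$, then the ordinary bootstrap satisfies
$$P\{HD(\theta_0,P_n^*)\ge e^{-\lambda}\}\ge1-\gamma.$$

**Proof:** Consider any resampling scheme that is independent of the data, is invariant under permutations of the indices, and uses at most $m\lfloor n/k\rfloor$ distinct observations.

Choose $k$ disjoint blocks of size $\lfloor n/k\rfloor$ uniformly at random. For each $J$, draw a resample from the scheme, and relabel its distinct indices by a uniform random injection into the union of the blocks in $J$. Given the data, each resulting $T_J$ has law $P_n^*$.

Put $\tau=1/\{2\binom km\}$. If $HD(\theta_0,P_n^*)<\tau$, some closed halfspace containing $\theta_0$ has mass less than $\tau$. By the union bound, it contains no $T_J$ with conditional probability at least $1/2$, and then $\theta_0\notin\mathcal H$. Hence
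$$P\{HD(\theta_0,P_n^*)<\tau\}\le2P(\theta_0\notin\mathcal H). \tag{7}$$

For (i), take $k=4m$. Then $m\lfloor n/k\rfloor\ge n/4-m$, and $2\binom{4m}m\le(256/27)^m<10^m$. By Theorem 4.1(i) and Hoeffding's inequality,
$$P(\theta_0\notin\mathcal H)\le e^{-(m-d)^2/(2m)}\le e^{d-m/2}\le\gamma/2.$$

For (ii), let $k$ be the smallest multiple of ten exceeding $c_0d\log^2(4d/\gamma)$, and let $m=0.9k$. If $c_1$ is large, then $n\ge10k$, so that $m\lfloor n/k\rfloor\ge0.8n$.

The expected number of distinct observations in a bootstrap sample is at most $0.66n$. By Markov's inequality, this number is at most $0.8n$ with probability at least $1/6$. Apply (7) and Theorem 4.1(ii) to the bootstrap conditioned on that event. The unconditioned depth is at least one sixth of the conditioned depth. It is therefore at least $2^{-k}/12\ge e^{-\lambda}$, with probability at least $1-\gamma$. ■

**Remark 4.2** Neither depth level depends on $n$, $p$, the design or the estimator. For least squares in a regular Gaussian model, the depth of $\theta_0$ converges in law to $\Phi(-\chi_d)$ under the bootstrap, and to $\Phi(-\chi_d/\sqrt3)$ under quarter sampling. For $\gamma\le1/2$, any universally valid level $\tau$ must therefore satisfy $\log(1/\tau)\ge c\{d+\log(1/\gamma)\}$ for an absolute constant $c>0$. So the exponent in (i) has the optimal order. For fixed $\gamma$, the exponent in (ii) is optimal up to a factor of order $\log^2(2d)$.

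## 5 Concluding remarks

Bootstrap depth regions do not need asymptotic normality, or even a consistent bootstrap, provided that they are calibrated by a depth level. Under (G), the level that is exact for regular estimators remains valid for all others when exponential depth is used. For the LST under symmetric errors, Section 4.2 gives regions and tests in finite samples with no estimate of the error variance.

Some limitations remain. We have not verified (G) for the LST itself, so its guarantees here are those of Section 4.2, and the levels in Theorem 4.2 are numerically very conservative. We do not know whether $z_d$ can be removed from Theorem 3.1(ii) at the usual confidence levels, or whether the logarithmic factor can be removed from Theorem 4.2(ii). Finally, even in the normal case, a point at Mahalanobis distance $r_\gamma$ lies in the convex hull of $B$ replicates with probability at most $B\Phi(-r_\gamma)$. The regions are therefore suited to targets of small or moderate dimension $d$, although the number of regressors $p$ may be much larger.
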